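\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Existence and non-existence of exact simultaneous confidence intervals under doubly type-II censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when exact simultaneous confidence intervals (SCIs) exist for all pairwise comparisons of $k\ge3$ two-parameter exponential distributions with unknown, unequal scales. The samples are doubly censored, and each interval is computed from the two samples it compares. Exact SCIs exist if and only if the location parameters are compared and no sample is censored on the left. They are then unique, explicit and unbiased, and each interval is uniformly most accurate unbiased. In every other case the worst coverage error is bounded away from zero, which never happens for $k=2$. The result characterizes the exponential law among log-concave error laws. For means and quantiles, under any censoring, we give SCIs whose least coverage probability is exactly the nominal level. An example illustrates the exact procedure.
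\end{abstract}

\section{Introduction}
A lifetime with a guarantee period, followed by a constant failure rate, has a two-parameter exponential distribution. Consider $k\ge2$ such populations, with densities
\[
\sigma_i^{-1}\exp\{-(x-\mu_i)/\sigma_i\},\qquad x>\mu_i,\quad i=1,\dots,k,
\]
where all $\mu_i\in\mathbb R$ and $\sigma_i>0$ are unknown. Fix $\tau\ge0$ and put $\theta_i=\mu_i+\tau\sigma_i$. This is the location for $\tau=0$, the mean for $\tau=1$, and a quantile in general. We want SCIs for all the differences $\theta_i-\theta_l$.

Chen \cite{chen} compared the locations by a range statistic when the scales are equal. For unequal scales, Hsieh \cite{hsieh} found an exact test of $\mu_1=\dots=\mu_k$. Closed-form SCIs for differences of locations are given in \cite{maurya,kk15,kk18}. They rest on probability inequalities and come with a lower bound on the coverage. Parametric bootstrap SCIs were developed for locations in \cite{malek} and for means in \cite{li}. Patra and Patra \cite{patra} treated doubly censored samples by bootstrap and fiducial methods. These resampling methods are justified by asymptotics and simulation.

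For normal samples the corresponding problem is that of Behrens and Fisher. Linnik \cite{linnik} showed by complex analysis that, for two samples, it has no sufficiently regular exact solution based on the sufficient statistics. Taraldsen \cite{taraldsen} recently proved that the fiducial interval for one linear combination of normal means is conservative. Procedures for all pairs are compared in \cite{tamhane}, and procedures based on the overlap of one-sample intervals are studied in \cite{hwh}.

From the $i$th population we observe the order statistics $X_{i(r_i)}\le\dots\le X_{i(s_i)}$ of a sample of size $n_i$, where $m_i=s_i-r_i\ge1$. The samples are independent. Put
\[
X_i=X_{i(r_i)},\qquad V_i=\sum_{j=r_i+1}^{s_i}(n_i-j+1)(X_{i(j)}-X_{i(j-1)}),\qquad S_i=V_i/m_i .
\]
The pair $(X_i,S_i)$ is sufficient, and
\begin{equation}\label{model}
X_i=\theta_i+\sigma_iY_i,\qquad S_i=\sigma_iG_i .
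\end{equation}
Here $Y_i$ and $G_i$ are independent, $m_iG_i$ is gamma with shape $m_i$, and $Y_i+\tau$ has density proportional to $(1-e^{-z})^{r_i-1}e^{-(n_i-r_i+1)z}$ on $z>0$.

Let $\delta_i$ be the unbiased estimator of $\theta_i$ based on $(X_i,S_i)$, and $A_i$ the unbiased estimator of its variance. The statistic bootstrapped in \cite{patra} is
\begin{equation}\label{Tphi}
T_\phi=\max_{i\ne l}\frac{(\delta_i-\delta_l)-(\theta_i-\theta_l)}{\phi(\sqrt{A_i},\sqrt{A_l})},
\end{equation}
and two studentizers are compared there: $\phi(x,y)=\sqrt{x^2+y^2}$ and $\phi(x,y)=\max(x,y)$. Resampling is needed only because the law of $T_\phi$ depends on the ratios of the scales. We ask whether some other studentizer, or some other centring, removes this dependence, and how the answer depends on the censoring.

For $k\ge3$ the answer is yes exactly when $\tau=0$ and $r_1=\dots=r_k=1$. Right censoring is harmless. One observation censored on the left, in one sample, rules out exactness, and so does passing from locations to means. Our main result, Theorem \ref{T3}, proves this for all log-concave error laws, and shows that exactness cannot even be approached. The obstruction differs from Linnik's, since it needs a third sample (Theorem \ref{T4}).

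We also obtain a finite-sample guarantee for every design. It is elementary that $k$ independent intervals of level $\pi$ for a common value have a common point with probability at least $\pi^k$. Theorem \ref{T1} shows that in our setting the sharp bound is $\pi^{k-1}$.

Section \ref{S2} defines the class of procedures and proves this bound. Section \ref{S3} gives the exact SCIs and their optimality, Section \ref{S4} the non-existence theorem, and Section \ref{S5} an example. Auxiliary results are in the Appendix.

\section{SCIs with a guaranteed confidence coefficient}\label{S2}
We work with model \eqref{model} under the following condition.
\begin{itemize}
\item[(H)] The variables $Y_1,G_1,\dots,Y_k,G_k$ are independent, with known laws. Each $Y_i$ has a log-concave density. Either $G_i\equiv1$, or $G_i>0$ and both $G_i$ and $\log G_i$ have log-concave densities.
\end{itemize}
Doubly censored exponential samples satisfy (H). So do the means and standard deviations of normal samples. The case $G_i\equiv1$ is that of a known scale. The pivot $Q_i=Y_i/G_i$ has a continuous distribution function, and its support is an interval. Throughout, $0<\alpha<1$ and
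\[
\pi=(1-\alpha)^{1/(k-1)},\qquad \gamma=1-\pi,\qquad e_i=X_i-\theta_i=S_iQ_i .
\]

\subsection{Pairwise rules}
A \emph{pairwise rule} $\psi$ is a family of intervals
\begin{equation}\label{rule}
X_i-X_l-\psi_{il}(S_i,S_l)\ \le\ \theta_i-\theta_l\ \le\ X_i-X_l+\psi_{li}(S_l,S_i),\qquad i\ne l,
\end{equation}
with the following two properties.
\begin{itemize}
\item[(P1)] Each $\psi_{il}:[0,\infty)^2\to\mathbb R$ is continuous and positively homogeneous of degree one.
\item[(P2)] There are constants $a_i,b_i$ such that $\psi_{il}(1,0)=b_i$ and $\psi_{li}(0,1)=-a_i$ for all $l\ne i$.
\end{itemize}
The functions may depend on $k$, $\alpha$ and the whole design. Property (P2) says that if $S_l=0$, so that $\theta_l$ is known, the rule uses a one-sample interval $a_i\le Q_i\le b_i$ that does not depend on $l$. We write $\pi_i=\PP(a_i\le Q_i\le b_i)$.

Both $\delta_i-X_i$ and $\sqrt{A_i}$ are constant multiples of $S_i$. Hence $T_\phi\le c$ defines a pairwise rule for every constant $c$ and every studentizer $\phi$ that satisfies (P1) and is positive on $(0,\infty)^2$. The same is true if $\delta_i$ is replaced by the maximum likelihood estimator. The Welch-type procedures for normal means are also pairwise rules.

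The coverage probability of \eqref{rule} is
\[
C(\sigma)=\PP\{e_i-e_l\le\psi_{il}(S_i,S_l)\ \text{ for all } i\ne l\}.
\]
We write $C_I(\sigma)$ when $i,l$ are restricted to a set $I$, so that $C_{\{i\}}=1$. The rule is \emph{exact} if $C(\sigma)=1-\alpha$ for all $\sigma\in(0,\infty)^k$. Replacing every $Y_i$ by $-Y_i$, and $\psi_{il}(x,y)$ by $\psi_{li}(y,x)$, preserves (H) and $C$. We call this \emph{reflection}.

\subsection{The difference rule}
The \emph{difference rule} with constants $a_i<b_i$ is $\psi_{il}(x,y)=b_ix-a_ly$. It subtracts the one-sample intervals $[X_i-b_iS_i,\,X_i-a_iS_i]$ from each other. Put
\begin{equation}\label{LU}
L_i=Y_i-b_iG_i,\qquad U_i=Y_i-a_iG_i .
\end{equation}
The rule covers all the differences exactly when the intervals $[\sigma_iL_i,\sigma_iU_i]$ have a common point.

\medskip\noindent\textbf{Computational procedure:}
\begin{itemize}
\item[(i)] Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1,\gamma_2\ge0$, for example with equal parts. A zero part is allowed if every $Q_i$ is bounded on that side.
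\item[(ii)] Find $a_i<b_i$ in the support of $Q_i$ with $\PP(Q_i<a_i)=\gamma_1$ and $\PP(Q_i>b_i)=\gamma_2$. Each of these probabilities is a one-dimensional integral.
\item[(iii)] Report $[X_i-X_l-b_iS_i+a_lS_l,\ X_i-X_l-a_iS_i+b_lS_l]$ for $\theta_i-\theta_l$.
\end{itemize}

\begin{theorem}\label{T1}
Assume (H), and let $\psi$ be the rule given by this procedure.
\begin{itemize}
\item[(i)] We have $\inf_\sigma C(\sigma)=1-\alpha$.
\item[(ii)] Let $k\ge3$. If a pairwise rule $\psi'\le\psi$ has coverage at least $1-\alpha$ for all $\sigma$, then $\psi'=\psi$.
\end{itemize}
\end{theorem}

The proof conditions on an extreme value, a device familiar from selection problems \cite{gm}.

\begin{proof}
(i) Write $\tilde L_i=\sigma_iL_i$ and $\tilde U_i=\sigma_iU_i$, and let $\mathcal O=\{\max\tilde L_i\le\min\tilde U_i\}$ be the coverage event. We have $\PP(\tilde U_l>0)=1-\gamma_1$ and $\PP(\tilde L_l>0)=\gamma_2$. By Lemma \ref{L1}, for $x\ge0$,
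\[
\PP(\tilde L_l\le x<\tilde U_l)=\PP(\tilde U_l>x)-\PP(\tilde L_l>x)\ge\frac{\pi}{1-\gamma_1}\,\PP(\tilde U_l>x).
\]
Splitting according to the index and the value of $\min\tilde U_i$ gives
\begin{align}
\PP(\mathcal O,\ \min\tilde U_i>0)&=\sum_i\int_0^\infty\prod_{l\ne i}\PP(\tilde L_l\le x<\tilde U_l)\,\PP(\tilde U_i\in dx)\label{split}\\
&\ge\Big(\frac{\pi}{1-\gamma_1}\Big)^{k-1}\PP(\min\tilde U_i>0)=\pi^{k-1}(1-\gamma_1).\notag
\end{align}
By reflection, $\PP(\mathcal O,\ \max\tilde L_i<0)\ge\pi^{k-1}(1-\gamma_2)$. The union of these two events is $\mathcal O$, up to a null set. Their intersection is $\{\max\tilde L_i<0<\min\tilde U_i\}$, which has probability $\pi^k$. Therefore
\[
C(\sigma)\ge\pi^{k-1}(2-\gamma_1-\gamma_2-\pi)=\pi^{k-1}=1-\alpha .
\]
If $\sigma_k,\dots,\sigma_2$ are sent to infinity in turn, then $C(\sigma)\to\pi^{k-1}$ by Lemma \ref{L2}.

(ii) The constants of $\psi'$ satisfy $a_i'\ge a_i$ and $b_i'\le b_i$, so $\pi_i'\le\pi$. Lemma \ref{L2} gives $\prod_{i\ne j}\pi_i'\ge\pi^{k-1}$ for every $j$. Hence $\pi_i'=\pi$ for all $i$. Since $[a_i,b_i]$ lies in the support of $Q_i$, it follows that $a_i'=a_i$ and $b_i'=b_i$. The last assertion of Lemma \ref{L3} now gives $\psi'\ge\psi$.
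\end{proof}

\section{Exact SCIs for the location parameters}\label{S3}
In this section the samples are exponential, $\tau=0$ and $r_1=\dots=r_k=1$. The sample sizes and the right censoring are arbitrary. The error $e_i$ is then exponential with rate $\lambda_i=n_i/\sigma_i$. Put $\Lambda=\sum\lambda_i$. The difference rule with $\gamma_1=0$ is
\begin{equation}\label{exact}
X_i-X_l-w_i\ \le\ \mu_i-\mu_l\ \le\ X_i-X_l+w_l,\qquad w_i=\big(\gamma^{-1/m_i}-1\big)\frac{V_i}{n_i}.
\end{equation}
Thus $e_i-e_l$ is studentized by the scale estimate of one sample only, the one with the larger error.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(i)] The SCIs \eqref{exact} have coverage exactly $1-\alpha$ for all parameter values. They cover any false array of differences $(d_i-d_l)$ with probability at most $1-\alpha$.
\item[(ii)] Each interval in \eqref{exact} is uniformly most accurate among all unbiased confidence sets of level $\pi$ for $\mu_i-\mu_l$ based on samples $i$ and $l$.
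\item[(iii)] Suppose $(k-1)\gamma\log(1/\gamma)\le\pi$. Consider any SCIs $[X_i-X_l-u_{il},\,X_i-X_l+u_{li}]$, with lengths $\ell_{il}$, in which the random array $u$ is independent of $(X_1,\dots,X_k)$. If their coverage at $\sigma$ is at least $1-\alpha$, then
\begin{equation}\label{oracle}
\frac1{(k-1)\Lambda}\sum_{i<l}\lambda_i\lambda_l\,\EE\ell_{il}\ \ge\ \log(1/\gamma).
\end{equation}
For \eqref{exact} the left side is at most $m(\gamma^{-1/m}-1)$, where $m=\min m_i$. This bound tends to $\log(1/\gamma)$ as $m\to\infty$.
\end{itemize}
\end{theorem}

Part (i) is the counterpart for SCIs of Hsieh's exact test \cite{hsieh}, and uses only lack of memory. The class in (iii) contains the bootstrap and fiducial SCIs, and even procedures that use the true scales. The condition in (iii) holds for $\alpha=0.05$ and all $k\le10^6$.

\begin{proof}
(i) Since $V_i/\sigma_i$ is gamma with shape $m_i$, we have $\EE e^{-\lambda_iw_i}=\gamma$. Hence
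\begin{equation}\label{memory}
\PP(e_i-w_i\le x<e_i)=\pi\,\PP(e_i>x),\qquad x\ge0 .
\end{equation}
Here $\tilde U_i=e_i>0$, so \eqref{split} gives $C(\sigma)=\pi^{k-1}$.

For $x<0$ the left side of \eqref{memory} is at most $\pi$, so \eqref{memory} holds with $\le$ for every real $x$. This inequality survives any shift of the interval $[e_i-w_i,e_i]$. The array $(d_i-d_l)$ is covered when these intervals, shifted by $\mu_i-d_i$, have a common point. The splitting \eqref{split}, taken over the whole line, bounds the probability of this by $\pi^{k-1}$.

(ii) Take $(i,l)=(1,2)$. By the argument for (i) with two samples, the interval has level $\pi$ and is unbiased. By a shift and by sufficiency, it is enough to compare it with an unbiased level-$\gamma$ test $\varphi(X_1,X_2,V_1,V_2)$ of $\mu_1=\mu_2$. Fix the scales and put
\[
h(x_1,x_2)=e^{-\lambda_1x_1-\lambda_2x_2}\,\EE\{\varphi(x_1,x_2,V_1,V_2)-\gamma\},\qquad J(y,z)=\iint_{x_1>y,\ x_2>z}h .
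\]
Unbiasedness and continuity give $J\ge0$ and $J(y,y)=0$. Let $j(x)=\int_x^\infty h(x_1,x)\,dx_1$. For $\eta$ of either sign,
\[
J(y,y+\eta)=-\int_y^{y+\eta}j(x)\,dx+O(\eta^2).
\]
Hence $j$ vanishes at its Lebesgue points.

On $\{X_1>X_2\}$ put $W=V_1+n_1(X_1-X_2)$ and $B=n_1(X_1-X_2)/W$. On this event the density of $(X_2,W,V_2,B)$ is proportional to
\[
e^{-(\lambda_1+\lambda_2)x}\,w^{m_1}e^{-w/\sigma_1}\,v^{m_2-1}e^{-v/\sigma_2}\,(1-b)^{m_1-1}\,\mathbf 1\{x>\mu_2,\ x+bw/n_1>\mu_1\}.
\]
For almost every $x$ we have $j(x)=0$ at all rational scales. Uniqueness of Laplace transforms then gives
\[
\int_0^1(\varphi-\gamma)(1-b)^{m_1-1}\,db=0\quad\text{for almost all }(x,w,v).
\]
The indicator in the density is nondecreasing in $b$. Subject to the last constraint, the power on $\{X_1>X_2\}$ is therefore maximized, at every alternative, by rejecting when $(1-B)^{m_1}<\gamma$. This is the event $X_1-X_2>w_1$. The event $\{X_2>X_1\}$ is treated in the same way.

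(iii) For a non-random array $u$ let $\Omega(u)=\PP(e_i-e_l\le u_{il}\text{ for all }i\ne l)$. This function is log-concave by Theorem \ref{A}(a). For $t>0$ let $u^t_{il}=t/\lambda_i$. As in (i),
\[
\Omega(u^t)=K(t):=(1-e^{-t})^{k-1}.
\]
On the face $e_i-e_l=t/\lambda_i$, the remaining constraints reduce to $e_l\le e_j\le e_l+t/\lambda_j$ for $j\ne i,l$. Hence
\[
\frac{\partial\Omega}{\partial u_{il}}(u^t)=\int_0^\infty\lambda_i\lambda_le^{-\Lambda x}e^{-t}(1-e^{-t})^{k-2}\,dx=\frac{\lambda_i\lambda_l}{\Lambda}\,e^{-t}(1-e^{-t})^{k-2}.
\]
A concave function that has all its partial derivatives at an interior point is differentiable there. So $u^t$ maximizes $\Omega$ on the hyperplane $\sum_{i\ne l}\lambda_i\lambda_lu_{il}=(k-1)\Lambda t$. Conditioning on the random array $u$, we obtain
\[
1-\alpha\le\EE K(\hat t),\qquad \hat t=\frac{1}{(k-1)\Lambda}\sum_{i<l}\lambda_i\lambda_l\ell_{il}.
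\]
(If some interval is empty or a single point, the conditional coverage is zero.)

Let $t_0=\log(1/\gamma)$, so that $K(t_0)=1-\alpha$. The function $K$ vanishes at $0$, is strictly convex up to $\log(k-1)$ and is concave afterwards. The hypothesis says that $t_0K'(t_0)\le K(t_0)$. So $t_0$ lies in the concave part, and the tangent at $t_0$ lies above $K$ on $[0,\infty)$. This gives $\EE\hat t\ge t_0$, which is \eqref{oracle}. Finally, $\lambda_i\EE w_i=m_i(\gamma^{-1/m_i}-1)$ decreases in $m_i$, and $\sum_{i<l}(\lambda_i+\lambda_l)=(k-1)\Lambda$. This proves the last claim.
\end{proof}

Since (i) holds at every level, the statistic
\[
\max_i\ m_i\log\Big\{1+\frac{n_i}{V_i}\big(e_i-\min_le_l\big)\Big\}
\]
is a pivot. It is distributed as the largest of $k-1$ independent standard exponential variables.

\section{Non-existence of exact SCIs in the remaining cases}\label{S4}
Define the least coverage error of pairwise rules by
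\[
\Delta=\inf_\psi\ \sup_\sigma\,|C(\sigma)-(1-\alpha)| .
\]
No bound and no modulus of continuity is imposed on the rules in this infimum.

\begin{theorem}\label{T3}
Assume (H), and let $k\ge3$ and $0<\alpha\le1/2$. The following are equivalent.
\begin{itemize}
\item[(a)] There is an exact pairwise rule.
\item[(b)] $\Delta=0$.
\item[(c)] There are a sign $\varepsilon=\pm1$ and constants $c_i$, with $c_i=0$ unless $G_i\equiv1$, such that every $\varepsilon(Y_i-c_i)$ has an exponential distribution on $(0,\infty)$.
\end{itemize}
When these hold, the exact rule is unique, and it is a difference rule.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Suppose (c) holds. By reflection take $\varepsilon=1$. Consider the difference rule in which $a_i=c_i$ and $b_i$ is the $\pi$-quantile of $Q_i$. Then $U_i$ is exponential and independent of $U_i-L_i$. So $\PP(L_i>x)=\gamma\,\PP(U_i>x)$ for $x\ge0$, and \eqref{split} gives
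\begin{equation}\label{sub}
C_I(\sigma)=\pi^{|I|-1}\quad\text{for every nonempty } I \text{ and every } \sigma .
\end{equation}
This proves (a). We now show in four steps that (b) implies (c).

\emph{Step 1: two one-sample intervals overlap with probability at most $\pi$.}
Let $\psi^\nu$ be rules with $C^\nu\to\pi^{k-1}$ uniformly in $\sigma$. Pass to a subsequence along which all the constants $a_i^\nu,b_i^\nu$ converge in $[-\infty,\infty]$. Sending scales to infinity in turn, Lemma \ref{L2} gives
\[
\prod_{i\ne j}\pi_i^\nu\to\pi^{k-1}\ \text{ for every }j,\qquad C^\nu_{\{i,l\}}(\sigma)\prod_{j\ne i,l}\pi_j^\nu\to\pi^{k-1}\ \text{ uniformly in }\sigma .
\]
Hence $\pi_i^\nu\to\pi$ for every $i$, and $C^\nu_{\{i,l\}}\to\pi$ uniformly.

As in Lemma \ref{L3}, let $(a_i,b_i)$ be the interior of the intersection of the limiting interval with the support of $Q_i$. Then $\PP(a_i<Q_i<b_i)=\pi$. Define $L_i,U_i$ by \eqref{LU}, allowing infinite values for now.

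Let $\psi'$ be a difference rule with $a_j<a_j'<b_j'<b_j$ for all $j$. Draw $(\sigma_i,\sigma_l)$ independently of everything else, from an arbitrary density. Then $(S_i,S_l)$ has a density. Apply Lemma \ref{L3} to $(i,l)$ and to $(l,i)$. With probability tending to one, the interval of $\psi^\nu$ for $\theta_i-\theta_l$ contains that of $\psi'$. So the average of $C'_{\{i,l\}}$ under the chosen density is at most $\pi$. Since $C'_{\{i,l\}}$ is continuous, it is at most $\pi$ everywhere. Take $\sigma_i=1$, $\sigma_l=\eta$, and let $a_j'\downarrow a_j$, $b_j'\uparrow b_j$. Ties have probability zero, so
\begin{equation}\label{key}
\PP(L_i\le\eta U_l,\ \eta L_l\le U_i)\le\pi\qquad\text{for all }i\ne l\text{ and }\eta>0 .
\end{equation}

\emph{Step 2: all the $a_i$ and $b_i$ are finite.}
When finite, $L_i$ and $U_i$ have log-concave densities, which we call $f_i$ and $g_i$. We have
\begin{equation}\label{tails}
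\PP(U_i\le0)+\PP(L_i\ge0)=\gamma\le1-2^{-1/2}<1/e .
\end{equation}
So Theorem \ref{A}(c) gives
\begin{equation}\label{means}
\EE L_i<0\ \text{ if $b_i$ is finite},\qquad \EE U_i>0\ \text{ if $a_i$ is finite}.
\end{equation}

Suppose that $a_l=-\infty$. Then $b_l$ is finite, because $\pi<1$. For $i\ne l$, \eqref{key} reads $\PP(U_i\ge\eta L_l)\le\pi$. Letting $\eta\to0$ gives $\PP(U_i\ge0)\le\pi$, and equality holds by \eqref{tails}. So $a_i$ is finite and $0$ is interior to the support of $U_i$. The right derivative of $\PP(U_i\ge\eta L_l)$ at $\eta=0$ is then $-g_i(0)\,\EE L_l>0$, a contradiction. By reflection, $b_l=\infty$ is impossible too.

\emph{Step 3: the one-sample intervals can fail on one side only.}
The probability in \eqref{key} equals $\PP(L_i\le\eta U_l)-\PP(U_i<\eta L_l)$, and its value at $\eta=0$ is $\pi$. So its right derivative there is not positive. The densities are bounded and have one-sided limits. Dominated convergence therefore gives
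\begin{equation}\label{deriv}
f_i(0+)\,\EE U_l^+-f_i(0-)\,\EE U_l^--g_i(0+)\,\EE L_l^++g_i(0-)\,\EE L_l^-\le0,\qquad i\ne l,
\end{equation}
where $x^\pm=\max(\pm x,0)$.

Call $i$ a \emph{left index} if $U_i>0$ almost surely and $g_i(0+)>0$. Call it a \emph{right index} if $L_i<0$ almost surely and $f_i(0-)>0$. Since $\PP(U_i>0)>0$, the density $g_i$ is continuous at $0$ unless $i$ is a left index. Likewise $f_i$ is continuous at $0$ unless $i$ is a right index.

Suppose $i$ is of neither kind. Then \eqref{deriv} reads $f_i(0)\,\EE U_l-g_i(0)\,\EE L_l\le0$. As $\gamma>0$, \eqref{tails} shows that $0$ is interior to the support of $L_i$ or of $U_i$. So $f_i(0)+g_i(0)>0$, and we contradict \eqref{means}. Every index is thus a left or a right index.

By reflection, assume that some $i$ is a left index. Then $\PP(L_i>0)=\gamma$, so $f_i$ is continuous and positive at $0$. Now \eqref{deriv} and \eqref{means} give
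\begin{equation}\label{left}
0<f_i(0)\,\EE U_l\le g_i(0+)\,\EE L_l^+,\qquad l\ne i .
\end{equation}
So no $l\neq i$ is a right index. All the indices are left indices, and \eqref{left} holds for all $i\ne l$.

\emph{Step 4: the errors are exponential.}
The density of $U_i=Y_i-a_iG_i$ has a jump, whereas a convolution of two bounded densities is continuous. Hence $a_i=0$ or $G_i\equiv1$. In both cases $U_i$ is independent of $D_i=U_i-L_i=(b_i-a_i)G_i>0$.

The survival function $\bar F_i$ of $U_i$ is log-concave, with $\bar F_i(0)=1$. Thus $\bar F_i(d+x)\le\bar F_i(d)\bar F_i(x)$ for $d,x\ge0$. Since $\EE\bar F_i(D_i)=\gamma$, we get
\begin{equation}\label{nbu}
\PP(L_i>x)=\EE\bar F_i(D_i+x)\le\gamma\bar F_i(x),\qquad x\ge0,
\end{equation}
with equality at $x=0$. Differentiating at $0$ gives $f_i(0)\ge\gamma g_i(0+)$. Together with \eqref{left}, this yields $\EE L_l^+\ge\gamma\,\EE U_l$. But $\EE L_l^+$ and $\gamma\,\EE U_l$ are the integrals of the two sides of \eqref{nbu} for the index $l$. So \eqref{nbu} is an identity. By continuity, almost surely
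\[
\bar F_l(D_l+x)=\bar F_l(D_l)\bar F_l(x)\quad\text{for all }x\ge0 .
\]
Because $\gamma>0$, this holds for some value $d>0$ of $D_l$ with $\bar F_l(d)>0$. The convex function $-\log\bar F_l$ then agrees with a linear function at $0,d,2d,\dots$, so it is linear. Thus $U_l$ is exponential, and (c) holds with $c_l=a_l$.

\emph{Uniqueness.} Let (c) hold with $\varepsilon=1$, and let $\psi$ be exact. Apply Steps 1--4 to the constant sequence $\psi^\nu=\psi$. Right indices would make the $Y_i$ bounded above, so all the indices are left indices. Hence $a_i=c_i$, and $b_i$ is the $\pi$-quantile of $Q_i$. Lemma \ref{L3} gives $\psi_{il}(x,y)\ge b_ix-a_ly$.

If this inequality is strict somewhere, it is strict on an open set. For suitable scales, $(S_i,S_l)$ falls in that set with positive probability. The difference $e_i-e_l$ is independent of $(S_i,S_l)$ and has a positive density on $\mathbb R$. Comparison with \eqref{sub} then gives $C_{\{i,l\}}>\pi$, contrary to Step 1.
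\end{proof}

In the censored exponential model, (c) holds exactly when $\tau=0$ and every $r_i=1$. This answers the question of the Introduction.

\begin{corollary}
Consider $k\ge3$ doubly type-II censored exponential samples, and let $\alpha\le1/2$. If $\tau=0$ and $r_1=\dots=r_k=1$, then \eqref{exact} is the only exact pairwise rule. Otherwise $\Delta>0$, and no studentizer satisfying (P1) makes \eqref{Tphi} a pivot. Also $\Delta>0$ for the means of $k\ge3$ normal samples, whether the variances are known or not.
\end{corollary}

The next result shows that the third sample is essential. The rules constructed in its proof are not meant for use.

\begin{theorem}\label{T4}
Assume (H). If $k=2$, then $\Delta=0$.
\end{theorem}

\begin{proof}
Here $\pi=1-\alpha$. If $G_1\equiv G_2\equiv1$, the quantiles of $\sigma_1Y_1-\sigma_2Y_2$ give an exact rule. Otherwise write $R=\log(S_2/S_1)=\rho+R_0$, where $\rho=\log(\sigma_2/\sigma_1)$. The variable $R_0$ has a density and a finite mean. Let $\mathcal O$ be the coverage event of the equal-tailed rule of Theorem \ref{T1}. By Lemma \ref{L2}, $\PP(\mathcal O)\to\pi$ as $|\rho|\to\infty$.

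Put $\chi(r)=\min\{1,(|r|/M-1)^+\}$. Report the interval of the difference rule, the whole line, or the single point $X_1-X_2$, with probabilities $\chi(R)$, $\pi\{1-\chi(R)\}$ and $\gamma\{1-\chi(R)\}$. The coverage error of this randomized procedure is
\[
\big|\EE\,\chi(R)(\mathbf 1_{\mathcal O}-\pi)\big|\le\frac{\EE|R_0|}{M}+\sup_{|\rho|\ge M}|\PP(\mathcal O)-\pi|,
\]
which is small when $M$ is large.

To remove the randomization, cut $[-2M,2M]$ into $N$ equal cells. Cut each cell into three pieces, in proportion to the three probabilities at its midpoint. Let the piece containing $R$ decide the choice, and use the difference rule when $|R|>2M$. As $N\to\infty$, the indicators of the three choices converge weak$^*$ in $L^\infty[-2M,2M]$ to the three probabilities. The density of $R$, and its sub-density on $\mathcal O$, are continuous functions of $\rho$ with values in $L^1[-2M,2M]$. They tend to $0$ there as $|\rho|\to\infty$, so they form a relatively compact set. Hence the coverage converges to that of the randomized procedure, uniformly in $\rho$.

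Next replace the whole line by $X_1-X_2\pm c(S_1+S_2)$. This changes the coverage by at most $\PP(\max|Q_i|>c)$. Finally, interpolate linearly across the finitely many jumps, on a set of values of $R$ of small total length. As $R_0$ has a density, the effect is uniformly small. The result is a pairwise rule with arbitrarily small coverage error.
\end{proof}

\begin{remark}
The infimum in Theorem \ref{T1}(i) remains $1-\alpha$ if only the pairs in a connected graph are compared. To see this, order the samples so that each one after the first has an earlier neighbour, and argue as in Lemma \ref{L2}. This covers successive differences and comparisons of treatments with controls.
\end{remark}

\begin{remark}
Two further hypotheses of Theorem \ref{T3} cannot be dropped. Without (P2), one could apply Theorem \ref{T4} to a single pair and make all the other intervals very wide, which would give $\Delta=0$. Without the independence of $Y_i$ and $G_i$ there are other exact rules. Indeed, a generalized Pareto sample of known shape, given that its minimum exceeds a point $x$ inside its support, is again such a sample, with threshold $x$ and a new scale. So the analogue of \eqref{memory} holds, and the difference rule built on the sample minima is exact for the thresholds. Uniform samples are an example.
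\end{remark}

\begin{remark}
The guarantee of Theorem \ref{T1} has a price for the means. In the normal limit with equal standard errors, the equal-tailed difference rule is longer than Tukey's intervals. The ratio of the lengths is $\sqrt2$ for $k=2$ and tends to $1$ as $k\to\infty$. Theorem \ref{T3} gives no numerical value for $\Delta$, and it does not cover critical values that depend on all $k$ scale estimates. We have not determined when the infimum in Theorem \ref{T4} is attained.
\end{remark}

\section{Real Data Analysis}\label{S5}
We use the complete remission data of \cite{malek}, as reproduced in \cite{patra}. Groups 1 and 2 received the test drugs and groups 3 and 4 the control drugs, with $n_i=20$ and $m_i=19$. The minima $X_i$ are $1.013$, $4.498$, $2.214$ and $3.071$. The values of $V_i/n_i$ are $1.176$, $3.871$, $1.454$ and $3.072$.

For $\alpha=0.05$ we have $\gamma=0.016952$ and $\gamma^{-1/19}-1=0.23936$. So the $w_i$ are $0.281$, $0.927$, $0.348$ and $0.735$. Table \ref{tab} gives the SCIs \eqref{exact}, none of which contains zero. Under the model their joint coverage is exactly $95\%$, and no simulation is needed.

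\begin{table}[h]
\centering
\caption{Exact 95\% SCIs for the differences of the location parameters.}\label{tab}
\begin{tabular}{lrr@{\qquad}lrr}
\toprule
Parameter&Lower&Upper&Parameter&Lower&Upper\\
\midrule
$\mu_1-\mu_2$&$-3.766$&$-2.558$&$\mu_2-\mu_3$&$1.357$&$2.632$\\
$\mu_1-\mu_3$&$-1.482$&$-0.853$&$\mu_2-\mu_4$&$0.500$&$2.162$\\
$\mu_1-\mu_4$&$-2.339$&$-1.323$&$\mu_3-\mu_4$&$-1.205$&$-0.122$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Appendix}
\begin{theorem}[\cite{prekopa}; \cite{lv}, Section 5]\label{A}
\begin{itemize}
\item[(a)] Marginals of log-concave functions are log-concave. In particular, so are convolutions and survival functions of log-concave densities.
\item[(b)] A log-concave density on $\mathbb R$ is bounded and has finite moments. It is positive and continuous inside its support, and has one-sided limits at the endpoints.
\item[(c)] (Gr\"unbaum's inequality.) If $Z$ has a log-concave density, then $\PP(Z\ge\EE Z)\ge1/e$.
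\end{itemize}
\end{theorem}

The following lemmas assume (H). The first is a standard total positivity argument \cite{karlin}.

\begin{lemma}\label{L1}
Let $c<c'$, $L=Y_i+cG_i$ and $U=Y_i+c'G_i$. Then for $x\ge0$,
\[
\PP(L>x)\,\PP(U>0)\le\PP(L>0)\,\PP(U>x).
\]
\end{lemma}

\begin{proof}
The laws of $cG_i$ and $c'G_i$ have densities $p,p'$, with respect to a common measure, such that $p(z)p'(z')\ge p(z')p'(z)$ for $z<z'$. If $G_i\equiv1$ or $c\le0\le c'$, this holds because the first law lies to the left of the second. If $0<c<c'$, it follows from the log-concavity of the density of $\log G_i$. The case $c<c'<0$ follows by a change of sign.

Let $\bar F$ be the survival function of $Y_i$. The right side of the claim minus the left side equals
\[
\iint_{z<z'}\big\{\bar F(-z)\bar F(x-z')-\bar F(x-z)\bar F(-z')\big\}\big\{p(z)p'(z')-p(z')p'(z)\big\}.
\]
The first factor is nonnegative because $\bar F$ is log-concave.
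\end{proof}

\begin{lemma}\label{L2}
For a pairwise rule, the formula for $C(\sigma)$ defines a continuous function on the set of $\sigma\in[0,\infty)^k$ with at most one zero coordinate. If $I$ is nonempty and $j\notin I$, then $C_{I\cup\{j\}}(\sigma)\to\pi_jC_I(\sigma)$ as $\sigma_j\to\infty$.
\end{lemma}

\begin{proof}
If $(\sigma_i,\sigma_l)\ne(0,0)$, then $e_i-e_l$ has a density given $(G_i,G_l)$. So equality in a constraint has probability zero, and continuity follows from (P1) and dominated convergence.

For the limit, divide the constraints involving $j$ by $\sigma_j$. By (P1) and (P2), their joint indicator converges almost surely to that of $\{a_j\le Q_j\le b_j\}$. This event is independent of the other constraints.
\end{proof}

\begin{lemma}\label{L3}
Let $k\ge3$, and let $\psi^\nu$ be pairwise rules whose constants converge in $[-\infty,\infty]$. Suppose that $\pi_i^\nu\to\pi$ for all $i$, and that $\liminf_\nu\inf_\sigma C^\nu(\sigma)\ge\pi^{k-1}$. Let $(a_i,b_i)$ be the interior of the intersection of $[\lim a_i^\nu,\lim b_i^\nu]$ with the support of $Q_i$. For $i\ne l$, $q\in(a_i,b_i)$ and $q'\in(a_l,b_l)$, put
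\[
N_\nu=\{(x,y)\in(0,\infty)^2:\ \psi^\nu_{il}(x,y)<qx-q'y\}.
\]
Then $\zeta(N_\nu)\to0$ for every finite measure $\zeta$ that has a density. If $\psi^\nu=\psi$ for all $\nu$, then $\psi_{il}(x,y)\ge b_ix-a_ly$ everywhere.
\end{lemma}

\begin{proof}
Choose $j\ne i,l$ and put $\sigma_j=0$. By Lemma \ref{L2}, the lower bound on the coverage persists. By (P2), the coverage event is now contained in
\[
\mathcal B_\nu=\{a_h^\nu\le Q_h\le b_h^\nu\text{ for all }h\ne j\},
\]
and $\PP(\mathcal B_\nu)\to\pi^{k-1}$. So the probability that $\mathcal B_\nu$ occurs and coverage fails tends to $0$. The same is true of $\mathcal B=\{a_h<Q_h<b_h\text{ for all }h\ne j\}$, since $\PP(\mathcal B_\nu\triangle\mathcal B)\to0$.

The event $\mathcal A=\mathcal B\cap\{Q_i>q,\ Q_l<q'\}$ has positive probability and does not depend on $\sigma$. On it we have $e_i-e_l>qS_i-q'S_l$, so coverage fails whenever $(S_i,S_l)\in N_\nu$. Hence
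\[
\PP\{\mathcal A,\ (\sigma_iG_i,\sigma_lG_l)\in N_\nu\}\to0\qquad\text{for all }\sigma_i,\sigma_l>0 .
\]
Integrating against $e^{-\sigma_i-\sigma_l}\,d\sigma_i\,d\sigma_l$ gives $\int_{N_\nu}\omega\to0$, where
\[
\omega(x,y)=\EE\big[\mathbf 1_{\mathcal A}\,(G_iG_l)^{-1}e^{-x/G_i-y/G_l}\big]>0 .
\]
Every $\zeta$ as in the statement is absolutely continuous with respect to $\omega\,dx\,dy$. This proves the first claim.

For a constant sequence, $N_\nu$ is an open null set, so it is empty. Let $q\uparrow b_i$ and $q'\downarrow a_l$, and use continuity on the axes.
\end{proof}

\end{document}
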